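# Learning the Truth Vector from Heterogeneous and Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truth discovery asks for the most trustworthy values behind the conflicting claims of $n$ sources of unknown reliability. Ding and Xu gave the first $(1+\epsilon)$-approximation for its standard entropy objective, in the case that every source reports a complete real vector under squared loss. We solve the general problem, in which attributes may be categorical, numerical or drawn from any metric space, and claims may be missing in any pattern. We show that $O(\epsilon^{-1}\log^* n)+2^{2^{O(1/\epsilon)}}$ rounds of weighted voting always yield a $(1+\epsilon)$-approximation of the global optimum. For the standard losses this is a deterministic, nearly linear time approximation scheme. The double exponential is necessary unless NP has subexponential time algorithms. For categorical data without missing claims, we prove that the optimal dependence on $\epsilon$ under Gap-ETH is $2^{\Theta(1/(\epsilon\log(1/\epsilon)))}$.

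*Keywords:* Truth Discovery, Entropy, Missing Data, Approximation Scheme, Lower Bound

## 1. Introduction

Websites, sensors and crowd workers often disagree about the same facts. Truth discovery resolves such conflicts by estimating the true values together with the reliability of each source [2]. The data in its applications are usually **heterogeneous**: a birthplace is a category, while a temperature is a number. They are also **incomplete**, since a source typically covers a small part of the facts.

The optimization framework of Li *et al.* [3] was designed for such data. In practice it is solved by alternating between a weighted vote and an update of the weights, which may stop far from the optimum. The known approximation schemes [1, 4] need complete real vectors. They treat categories only through a fractional relaxation, whose output does not name a true value. In this paper we determine how hard it is to approach the global optimum without these restrictions.

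### 1.1. Problem Formulation and Existing Approaches

There are $n$ sources and $d$ attributes. Attribute $j$ has a compact (*e.g.,* finite) domain $X_j$ and a continuous symmetric loss $\ell_j\ge 0$ with $\ell_j(a,a)=0$. For a constant $\kappa\ge1$, we require
$$\ell_j(a,c)\le\kappa\big(\ell_j(a,b)+\ell_j(b,c)\big)\qquad\text{for all }a,b,c\in X_j. \tag{1}$$
Every metric, including the 0-1 loss and the absolute loss, has $\kappa=1$. Every squared metric has $\kappa=2$.

Each source $i$ in a set $I_j\subseteq[n]$ claims a value $p_{ij}\in X_j$. An attribute with a single claim is trivial, so we assume $n_j=|I_j|\ge2$. The number of claims is $N=\sum_jn_j\ge n$. For $x\in\prod_jX_j$, let $\ell_{ij}(x)=\ell_j(x_j,p_{ij})$ if $i\in I_j$, and $\ell_{ij}(x)=0$ otherwise. The loss of source $i$ is $h_i(x)=\sum_j\ell_{ij}(x)$.

**Definition 1** (Truth Discovery [2, 3])**.** *Find a truth vector $x$ and weights $w_i\in[0,\infty]$ that minimize $\sum_iw_ih_i(x)$ subject to $\sum_ie^{-w_i}=1$.*

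Logarithms are natural, and $0\cdot\infty=0$. Let $S(x)=\sum_ih_i(x)$. For fixed $x$ the best weights are $w_i=\log(S(x)/h_i(x))$ [3], so the problem is to minimize
$$F(x)=\sum_{i=1}^n h_i(x)\log\frac{S(x)}{h_i(x)}. \tag{2}$$
This is the total loss times the entropy of its distribution over the sources. It is a concave, nondecreasing function of $h(x)=(h_1(x),\dots,h_n(x))$.

**Weighted voting.** For fixed weights the attributes separate. We write $\mathrm{Vote}(w)$ for a procedure that takes $w\in\mathbb R^n_{\ge0}$ and returns $y$ with
$$\sum_iw_i\ell_{ij}(y)\le\alpha\min_x\sum_iw_i\ell_{ij}(x)\qquad\text{for every }j.$$
For the 0-1, absolute and squared losses, the weighted plurality, median and mean give $\alpha=1$ in $O(N)$ time. We allow any constant $\alpha\ge1$, to cover domains such as strings where exact voting is hard.

**Failure of alternating minimization.** Suppose two sources claim 0 on each of $d$ binary attributes, and each attribute has one private source claiming 1. Majority voting returns the all-zero vector, of cost $d\log d$. This is a fixed point, because the first two sources receive infinite weight. The all-one vector costs only $2d\log2$, so the heuristic loses a factor of $\Omega(\log n)$.

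**Existing Approaches.** For complete real vectors under squared loss, Ding and Xu [1] gave a randomized $(1+\epsilon)$-approximation, which takes nearly linear time when the spread ratio is $\tilde O(\sqrt n)$. Huang *et al.* [4] removed that condition with a fully polynomial scheme of nearly quadratic time. Li *et al.* [5] approximated a different Euclidean objective, and Xiao *et al.* [6] gave guarantees under a probabilistic model.

The closest work on discrete data lies outside this literature. If every attribute is binary and has exactly two conflicting claims, then (2) is the *minimum entropy orientation* problem. Cardinal *et al.* [7] proved it NP-hard and approximated the entropy within one bit, using the degree of a vertex as an upper bound on its loss. We borrow the idea of deriving weights from upper bounds on the losses. In their problem the total loss on each attribute is fixed, whereas in ours it depends on the solution. To our knowledge, no approximation scheme was known for (2) with categorical data or with missing claims.

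### 1.2. Preliminaries and Our Main Results

We prove the following results.

- For every instance, $O(\epsilon^{-1}\log^*n)+2^{2^{O(1/\epsilon)}}$ calls to Vote give a deterministic $(1+\epsilon)\alpha$-approximation (Theorem 3).
- For complete categorical data, a $(1+\epsilon)$-approximation takes $2^{O(1/(\epsilon\log(1/\epsilon)))}\mathrm{poly}(N)$ time (Theorem 4).
- Both dependences on $\epsilon$ are optimal under standard complexity assumptions, even for binary attributes (Theorems 5 and 6).

Thus missing claims raise the complexity by a full exponential. For fixed $\epsilon$, Theorem 3 also gives nearly linear time in the setting of [1] with no condition on the spread ratio. In that special case [4] has a much better dependence on $\epsilon$, and our lower bounds do not apply.

Hidden constants depend only on $\alpha$ and $\kappa$. We count operations on real numbers, and assume $0<\epsilon\le1/12$.

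Let $y^0=\mathrm{Vote}(\mathbf 1)$ and $\hat S=S(y^0)$. If $\hat S=0$, then $y^0$ is optimal. So we assume $\hat S>0$, which gives $S(x)\ge\hat S/\alpha>0$ for all $x$. Fix a minimizer $x^*$ of $F$, and write $F^*=F(x^*)$, $S^*=S(x^*)$ and $h_i^*=h_i(x^*)$. With $\delta=1/(4\kappa^2)$, there are two cases.

- **Case 1.** $h_i^*\le(1-\delta)S^*$ for all $i$.
- **Case 2.** $h_k^*>(1-\delta)S^*$ for some $k$, *i.e.,* one source makes most of the errors.

Section 2 develops our main tool, an *Exchange Lemma*, and derives a simple algorithm from it. Section 3 refines the algorithm to solve case 1. In case 2 the entropy can be arbitrarily close to 0, and Section 4 handles this by first isolating the source $k$. Section 5 treats complete categorical data, and Section 6 proves the lower bounds.

We need two standard lemmas, whose proofs are in the Appendix. The second is the sensitivity bound used for coresets by Langberg and Schulman [8]. For $B\subseteq[n]$, write $c_j^B(x)=\sum_{i\in B}\ell_{ij}(x)$ and $S_B(x)=\sum_{i\in B}h_i(x)$.

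**Lemma 1.** *Let $h_i\ge0$ have sum $S>0$, let $q_i>0$, and let $Y=(\sum_ih_i^2/q_i)^{1/2}$. Then*
$$S\log\frac1{\sum_iq_i}\ \le\ \sum_ih_i\log\frac{h_i}{Sq_i}\ \le\ 2S\log\frac YS\ \le\ Y.$$

**Lemma 2.** *Given $B\subseteq[n]$, one call to Vote and $O(N)$ further time yield numbers $\beta^B_{ij}\ge0$, supported on $i\in I_j\cap B$, such that $\sum_i\beta_{ij}^B\le1$ for every $j$ and*
$$\ell_{ij}(x)\le\Gamma\,\beta^B_{ij}\,c_j^B(x)\qquad\text{for all }x,\ j\text{ and }i\in B,$$
*where $\Gamma=4\alpha\kappa^2$.*

## 2. A Simple Nearly Linear Time Algorithm

To serve both cases, we study a slightly more general objective.

**Definition 2** (Shifted Problem)**.** *Given $A\subseteq[n]$ and $r\in\mathbb R_{\ge0}^n$, minimize*
$$\Psi(x)=\Phi_A(x)+\sum_{i=1}^nr_ih_i(x),\qquad\text{where }\ \Phi_A(x)=\sum_{i\in A}h_i(x)\log\frac{S_A(x)}{h_i(x)}.$$

For a minimizer $\bar x$, write $\bar\Psi=\Psi(\bar x)$, $\bar h=h(\bar x)$ and $\bar S=S_A(\bar x)$. For $i\in A$ let $f_i=\bar h_i/\bar S$ and $\bar w_i=r_i+\log(1/f_i)$. For $i\notin A$ let $\bar w_i=r_i$. We call the problem **regular** if it has a minimizer with $\bar S>0$ and $\bar w_i\ge\delta$ for all $i\in A$.

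In Lemmas 3–6 the problem is regular and $\bar x$ is such a minimizer. The optimal cost of attribute $j$ is $\bar C_j=\sum_i\bar w_i\ell_{ij}(\bar x)$. We have $\sum_j\bar C_j=\bar\Psi$, and $\bar H:=\bar\Psi/\bar S\ge\delta$.

An *allocation* is a positive vector $q$ on $A$ with sum at most 1. It induces the weights $w_i(q)=r_i+\log(1/q_i)$ for $i\in A$, and $w_i(q)=r_i$ otherwise. By Lemma 1, every $x$ satisfies
$$\langle w(q),h(x)\rangle=\Psi(x)+\sum_{i\in A}h_i(x)\log\frac{h_i(x)}{S_A(x)q_i}\ \ge\ \Psi(x). \tag{3}$$
Put $D(q)=\sum_{i\in A}f_i\log(f_i/q_i)$. Then $y=\mathrm{Vote}(w(q))$ satisfies
$$\Psi(y)\le\langle w(q),h(y)\rangle\le\alpha\langle w(q),\bar h\rangle=\alpha\big(\bar\Psi+\bar S\,D(q)\big). \tag{4}$$

Our task is therefore to find an allocation close to the unknown distribution $f$. Lemma 2 limits how the loss on one attribute can be shared among its sources. It remains to learn how the optimal cost is spread over the attributes. The next lemma shows that the attribute costs of *any* solution control this spread in a second moment sense.

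**Lemma 3** (Exchange Lemma)**.** *Let $q$ be an allocation with sum at most $1/3$, let $y$ be any vector, and let $C_j=\sum_iw_i(q)\ell_{ij}(y)$. Then $C_j=0$ implies $\bar C_j=0$, and*
$$\sum_{j:\,C_j>0}\frac{\bar C_j^{\,2}}{C_j}\le2\bar\Psi+\frac{\pi^2}3\bar S.$$

*Proof.* Fix $s>0$ and consider the allocation $q^s=(1-e^{-s})f+e^{-s}q$. For $i\in A$ we have $w_i(q)\ge1$, and hence
$$w_i(q^s)\le\bar w_i+\log\frac1{1-e^{-s}},\qquad w_i(q^s)\le w_i(q)+s\le(1+s)w_i(q).$$
Outside $A$ the three weight vectors agree.

Define $z$ by $z_j=y_j$ if $\bar C_j>(1+s)C_j$, and $z_j=\bar x_j$ otherwise. The optimality of $\bar x$ and (3) give
$$\sum_j\bar C_j\le\Psi(z)\le\langle w(q^s),h(z)\rangle\le\sum_j\min\{\bar C_j,(1+s)C_j\}+\bar S\log\frac1{1-e^{-s}}.$$
Equivalently,
$$\sum_j\big(\bar C_j-(1+s)C_j\big)_+\le\bar S\log\frac1{1-e^{-s}}. \tag{5}$$
Letting $s\to\infty$ proves the first claim. Integrating (5) over $s\in(0,\infty)$ gives
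$$\sum_{j:\,C_j>0}\frac{(\bar C_j-C_j)_+^2}{2C_j}\le\frac{\pi^2}6\bar S.$$
The second claim follows from $a^2/b\le2a+(a-b)_+^2/b$, which holds for $a\ge0$ and $b>0$. □

This suggests a new weight update. Alternating minimization charges a source for its errors in the current solution. We instead divide the current cost of each attribute among its sources according to the errors they could make in any solution.

**Definition 3** (Reweighting)**.** *Given $B\subseteq A$ and an allocation $q$, compute $y=\mathrm{Vote}(w(q))$, $C_j=\sum_iw_i(q)\ell_{ij}(y)$ and $G=\sum_jC_j$. Then $\mathrm{Reweight}(B,q)$ is the vector*
$$q'_i=\frac1{6G}\sum_j\beta^B_{ij}C_j+\frac1{6n},\qquad i\in B.$$

The first term is omitted if $G=0$, which cannot happen in a regular problem because $G\ge\bar\Psi>0$. The vector $q'$ is positive and has sum at most $1/3$. Computing it takes two calls to Vote and $O(N)$ further time.

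**Lemma 4.** *Suppose $q$ has sum at most $1/3$, and $\bar w_i\ge\omega>0$ for all $i\in B$. Then $q'=\mathrm{Reweight}(B,q)$ satisfies*
$$\sum_{i\in B}\frac{\bar h_i^2}{q_i'}\le\frac{K\,G\,\bar\Psi}{\omega^2},\qquad\text{where }K=6\Gamma^2(2+4/\delta).$$

*Proof.* We have $c_j^B(\bar x)\le\bar C_j/\omega$, so Lemma 2 gives $\bar h_i\le(\Gamma/\omega)\sum_j\beta_{ij}^B\bar C_j$. By Lemma 3, only attributes with $C_j>0$ contribute. The Cauchy–Schwarz inequality yields
$$\bar h_i^2\le\frac{\Gamma^2}{\omega^2}\Big(\sum_j\beta^B_{ij}C_j\Big)\Big(\sum_{j:\,C_j>0}\beta^B_{ij}\frac{\bar C_j^{\,2}}{C_j}\Big).$$
The first sum is at most $6Gq_i'$. Divide by $q'_i$, sum over $i\in B$, and apply Lemma 3 together with $\bar S\le\bar\Psi/\delta$. □

Let $t_0=O(\log^*n)$ be the number of iterations of $z\mapsto2+\log z$ needed to bring $\log(3n)$ down to at most 4.

**Algorithm 1** Coarse algorithm for a shifted problem

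1. Set $q^{(0)}_i=1/(3n)$ for all $i\in A$.
2. For $t=0,\dots,t_0$, set $q^{(t+1)}=\mathrm{Reweight}(A,q^{(t)})$.
3. Output $q=q^{(t_0+1)}$ and $y=\mathrm{Vote}(w(q))$.

**Lemma 5.** *The output of Algorithm 1 satisfies $D(q)\le8\log(1+\bar H)+O(1)$ and $\sum_{i\in A}f_i^2/q_i\le K_2\bar H^3$, where $K_2$ is a constant. In particular, $\Psi(y)\le\langle w(q),h(y)\rangle=O(\bar\Psi)$.*

*Proof.* Let $D_t=D(q^{(t)})$. We have $D_0\le\log(3n)$, and $D_t\ge\log3>1$ by Lemma 1. By (4), the value of $G$ in round $t$ is at most $\alpha\bar S(\bar H+D_t)\le\alpha\bar S(1+\bar H)D_t$. Lemma 4 with $B=A$ and $\omega=\delta$ now gives
$$\sum_{i\in A}\frac{f_i^2}{q_i^{(t+1)}}\le K_1(1+\bar H)^2D_t,\qquad K_1=\frac{K\alpha}{\delta^2}. \tag{6}$$

Put $a=\log(K_1(1+\bar H)^2)\ge1$. Lemma 1 and (6) imply $D_{t+1}\le a+\log D_t$. Thus $z_t=\max\{1,D_t/a\}$ satisfies $z_0\le\log(3n)$ and $z_{t+1}\le2+\log z_t$. Since $2+\log4<4$, we get $D_t\le4a$ for all $t\ge t_0$.

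Taking $t=t_0+1$ proves the first bound. Taking $t=t_0$ in (6) proves the second, because $\bar H\ge\delta$. The last claim follows from (4). □

**Theorem 1.** *Let $H^*=F^*/S^*$ be the entropy of the optimal solution. With $A=[n]$ and $r=\mathbf 1$, Algorithm 1 makes $O(\log^*n)$ calls to Vote and returns $y$ with*
$$F(y)\le\alpha S^*\big(H^*+O(\log(2+H^*))\big).$$

*Proof.* Here $\Psi=F+S$, and the problem is regular. We have $\bar\Psi\le F^*+S^*$ and $F(\bar x)\ge F^*$, so $\bar S\le S^*$. By (4) and Lemma 5,
$$F(y)\le\alpha\big(\bar\Psi+8\bar S\log(1+\bar\Psi/\bar S)+O(\bar S)\big).$$
The right hand side increases with $\bar\Psi$ and with $\bar S$, so we may replace them by their upper bounds. □

When the errors are spread over many sources, $H^*$ is large and the ratio is already $(1+o(1))\alpha$.

## 3. A $(1+\epsilon)$-Approximation for Case 1

**Synopsis.** If $\bar H$ is large, Algorithm 1 suffices. Otherwise its allocation identifies a set $T$, of size independent of $n$, that contains every source of optimal weight below $1/\epsilon$. We enumerate the weights on $T$. For the remaining sources, Lemma 4 applies with $\omega=1/\epsilon$, so one more reweighting is accurate enough.

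**Algorithm 2** Approximation scheme for a shifted problem

1. Run Algorithm 1 to obtain $q$ and $y$.
2. Let $T=\{i\in A: q_i\ge\epsilon^6e^{-2/\epsilon}/K_2\}$, $B=A\setminus T$ and $m=|T|+1$. Compute $q'=\mathrm{Reweight}(B,q)$.
3. Enumerate all vectors $\lambda$ indexed by $T\cup\{\star\}$ whose entries are positive multiples of $\epsilon/m$ with sum at most $1+\epsilon$. For each one, compute $\mathrm{Vote}(w(\tilde q))$, where
$$\tilde q_i=\frac{\lambda_i}{1+\epsilon}\quad(i\in T),\qquad\tilde q_i=\frac{\lambda_\star q_i'}{1+\epsilon}\quad(i\in B).$$
4. Among these vectors and $y$, output the one with the smallest $\Psi$.

**Lemma 6.** *Algorithm 2 makes $O(\log^*n)+2^{2^{O(1/\epsilon)}}$ calls to Vote, and its output has cost at most $(1+O(\epsilon))\alpha\bar\Psi$.*

*Proof.* We have $|T|\le K_2\epsilon^{-6}e^{2/\epsilon}=2^{O(1/\epsilon)}$. The number of vectors $\lambda$ is
$$\binom{\lfloor m(1+1/\epsilon)\rfloor}{m}\le\big(e(1+1/\epsilon)\big)^m=2^{2^{O(1/\epsilon)}}.$$
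This count does not use regularity.

If $\bar H\ge\epsilon^{-2}$, Lemma 5 gives $D(q)=O(\bar H^{1/2})=O(\epsilon\bar H)$. Then $y$ is good enough by (4).

Suppose now that $\bar H<\epsilon^{-2}$. For $i\in B$, Lemma 5 gives $f_i^2\le K_2\epsilon^{-6}q_i<e^{-2/\epsilon}$, and hence $\bar w_i\ge1/\epsilon$. The value of $G$ in Step 2 is $O(\bar\Psi)$, again by Lemma 5. So Lemma 4 yields
$$Y:=\Big(\sum_{i\in B}\bar h_i^2/q_i'\Big)^{1/2}=O(\epsilon\bar\Psi).$$

Let $f_\star=S_B(\bar x)/\bar S$. Round each $f_i$ with $i\in T\cup\{\star\}$ up to a positive multiple of $\epsilon/m$. The result is one of the enumerated vectors $\lambda$. Its $\tilde q$ is an allocation, and Lemma 1 gives
$$\bar S\,D(\tilde q)\le\bar S\log(1+\epsilon)+\sum_{i\in B}\bar h_i\log\frac{\bar h_i}{S_B(\bar x)\,q'_i}\le\epsilon\bar S+Y=O(\epsilon\bar\Psi).$$
(The sum over $B$ is zero if $S_B(\bar x)=0$.) The claim follows from (4). □

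Take $A=[n]$ and $r=0$, so that $\Psi=F$. In case 1 every optimal weight is at least $\log\frac1{1-\delta}\ge\delta$, and the problem is regular. Rescaling $\epsilon$ gives the following theorem.

**Theorem 2.** *For case 1, Algorithm 2 yields a $(1+\epsilon)\alpha$-approximation with $O(\log^*n)+2^{2^{O(1/\epsilon)}}$ calls to Vote.*

## 4. A $(1+\epsilon)$-Approximation for Case 2

Let $k$ be the dominant source. Put $A=[n]\setminus\{k\}$, $S'=S_A(x^*)$ and $\theta^*=S'/S^*<\delta$. The optimal weight of $k$ is about $\theta^*$, which can be arbitrarily small. We first produce a short list of candidates for $k$, and then one for $\theta^*$.

Define
$$u_i=\sum_{j:\,i\in I_j}\Big(\ell_{ij}(y^0)+\frac2{n_j}c_j^{[n]}(y^0)\Big),\qquad\text{so that }\sum_iu_i=3\hat S.$$

**Lemma 7.** *We have $u_k\ge\hat S/(2\alpha\kappa^2)$ and $\hat S/\alpha\le S^*\le6\kappa^2\hat S$. Moreover, $h_k(x)\le\kappa^2(S_A(x)+S^*)$ for every $x$.*

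*Proof.* Let $k\in I_j$ and $i\in I_j\setminus\{k\}$. For any $x$ and $x'$, two applications of (1) give $\ell_{kj}(x)\le\kappa^2(\ell_{ij}(x)+\ell_{ij}(x')+\ell_{kj}(x'))$. Averaging over the $n_j-1\ge n_j/2\ge1$ choices of $i$, we obtain
$$\ell_{kj}(x)\le\kappa^2\Big(c_j^A(x)+\frac2{n_j}c_j^A(x')+\ell_{kj}(x')\Big). \tag{7}$$
Summing (7) over the attributes claimed by $k$, with $x'=x^*$, proves the last claim.

With $x=x^*$ and $x'=y^0$, the same sum gives
$$\tfrac34S^*\le h_k^*\le\kappa^2(S'+u_k)\le\tfrac14S^*+\kappa^2u_k.$$
Thus $u_k\ge S^*/(2\kappa^2)$. The other claims follow from $\hat S\le\alpha S^*$ and $u_k\le3\hat S$. □

Hence there are at most $6\alpha\kappa^2$ candidates for $k$. Let $\mathbf 1_A$ be the indicator vector of $A$. If $S_A(x)=0$ for some $x$, then $\mathrm{Vote}(\mathbf 1_A)$ finds such a vector, and it has $F=0$. So assume that $S_A$ is always positive. Then every shifted problem with $r_i\ge1$ on $A$ is regular.

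For $\theta\in(0,1)$, consider the shifted objective
$$\Psi_\theta(x)=\Phi_A(x)+S_A(x)\log\frac1\theta+h_k(x)\log\frac1{1-\theta}. \tag{8}$$
It is regular when $\theta\le1/3$. Lemma 1, applied to the pair $(S_A(x),h_k(x))$, shows that $F(x)\le\Psi_\theta(x)$ for all $x$. Also, $F^*=\Psi_{\theta^*}(x^*)$.

To locate $\theta^*$, run Algorithm 1 on $(A,\mathbf 1_A)$. Let $z$ be the vector it returns, and put $\Lambda=\Phi_A(z)+S_A(z)>0$.

**Lemma 8.** *$\Lambda=O(F^*)$ and $S'\le10\kappa^2\Lambda$.*

*Proof.* Let $L=\log(1/\theta^*)>1$. By (8), $F^*\ge\Phi_A(x^*)+S'L$. In particular $\min_x(\Phi_A(x)+S_A(x))\le F^*$, so Lemma 5 gives the first claim.

For the second, we may assume $\rho:=S'/\Lambda\ge1$. Put $\theta=\Lambda/S^*\le\theta^*<1/4$. Lemma 7 gives $h_k(z)\le2\kappa^2S^*$, and $\log\frac1{1-\theta}\le2\theta$. Therefore
$$S'L\le F^*\le\Psi_\theta(z)\le\Lambda\Big(\log\frac1\theta+4\kappa^2\Big)=\Lambda\big(L+\log\rho+4\kappa^2\big).$$
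Dividing by $\Lambda L$ and using $\log\rho\le\rho/2$, we get $\rho\le1+\rho/2+4\kappa^2$. Thus $\rho\le10\kappa^2$. □

**Algorithm 3** Approximation scheme for truth discovery

1. Run Algorithm 2 with $A=[n]$ and $r=0$.
2. For every $k$ with $u_k\ge\hat S/(2\alpha\kappa^2)$, set $A=[n]\setminus\{k\}$ and do the following.
   - (a) If $\mathrm{Vote}(\mathbf 1_A)$ has $S_A=0$, output it and stop.
   - (b) Compute $\Lambda$, and let $\tau=\epsilon\min\{1,\Lambda/\hat S\}$.
   - (c) Run Algorithm 2 on $\Psi_{t\tau}$ for every integer $1\le t\le\lceil10\alpha\kappa^2/\epsilon\rceil$ with $t\tau\le1/3$.
3. Among the returned vectors, output the one with the smallest $F$.

**Theorem 3.** *For every instance, Algorithm 3 (with $\epsilon$ rescaled by a constant) deterministically yields a $(1+\epsilon)\alpha$-approximation. It makes $O(\epsilon^{-1}\log^*n)+2^{2^{O(1/\epsilon)}}$ calls to Vote and spends $O(N)$ further time per call. In particular, for any mixture of 0-1, absolute and squared losses, and any pattern of missing claims, a $(1+\epsilon)$-approximation takes $2^{2^{O(1/\epsilon)}}N\log^*n$ time.*

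*Proof.* Algorithm 2 is run $O(1/\epsilon)$ times, which gives the number of calls. Step 1 handles case 1.

In case 2, the dominant source is examined in Step 2 by Lemma 7. Suppose the algorithm does not stop with a vector of cost 0. By Lemmas 7 and 8,
$$\theta^*\le\min\{1/4,\ 10\alpha\kappa^2\Lambda/\hat S\}\le10\alpha\kappa^2\tau/\epsilon.$$
Hence $\theta=\tau\lceil\theta^*/\tau\rceil\le1/4+\epsilon\le1/3$ is among the values tried. Raising $\theta^*$ to $\theta$ increases only the last term of (8). Using Lemmas 7 and 8 again,
$$\Psi_\theta(x^*)-F^*\le S^*\log\frac{1-\theta^*}{1-\theta}\le\tfrac32\tau S^*\le9\kappa^2\epsilon\Lambda=O(\epsilon F^*).$$
By Lemma 6, this run returns $x$ with $F(x)\le\Psi_\theta(x)\le(1+O(\epsilon))\alpha F^*$. □

## 5. Improving the Time Complexity for Complete Categorical Data

In this section $I_j=[n]$ and $\ell_j$ is the 0-1 loss for every $j$. Thus $h_i(x)$ is the Hamming distance from $x$ to the report $p_i$ of source $i$. We may restrict each domain to its claimed values. Encode each value by its indicator vector divided by $\sqrt2$, so that $h_i(x)=\|x-p_i\|^2$. This is the problem of [1] with the added requirement that the answer be integral.

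We approximate the vector of optimal losses, and then vote once. The resulting error is of second order.

**Lemma 9.** *Let $\tilde h$ be a positive vector with sum $\tilde S$, and let $w_i=\log(\tilde S/\tilde h_i)$. Then*
$$F(\mathrm{Vote}(w))\le F^*+\sum_i\frac{(h_i^*-\tilde h_i)^2}{\tilde h_i}.$$

*Proof.* By (3) with $A=[n]$ and $r=0$, the cost is at most $\langle w,h^*\rangle$. Using $\log t\le t-1$,
$$\langle w,h^*\rangle-F^*=\sum_ih_i^*\log\frac{h_i^*}{\tilde h_i}+S^*\log\frac{\tilde S}{S^*}\le\sum_i\Big(\frac{h_i^{*2}}{\tilde h_i}-2h_i^*+\tilde h_i\Big).\qquad\square$$

The next lemma uses the familiar device of enumerating a low rank approximation; see, *e.g.,* [9].

**Lemma 10.** *Let $M$ be a matrix with $n$ rows of norm at most 1, let $R>0$, and let $k\ge1$ be an integer. We can list at most $\min\{8^k,(2k+1)^n\}$ vectors such that, whenever $\|u\|^2\le R$, some listed $v$ satisfies $\|v-Mu\|^2\le2nR/k$.*

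*Proof.* Let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $M$, so that $\sum_ts_t^2\le n$. In the basis of left singular vectors, $Mu$ has coordinates $z_t=s_tu_t$ with $\sum_tu_t^2\le R$. Hence $\sum_t|z_t|\le\sqrt{nR}$ and $\sum_{t>k}z_t^2\le nR/k$.

Discard the coordinates with $t>k$, and round the others toward zero to multiples of $\sqrt{nR}/k$. The rounding adds a squared error of at most $nR/k$. The result is described by an integer vector of $\ell_1$-norm at most $k$ in at most $\min\{k,n\}$ dimensions. There are at most $2^k\binom{2k}k\le8^k$ such vectors, and also at most $(2k+1)^n$. □

**Theorem 4.** *For complete categorical data, a $(1+\epsilon)$-approximation can be computed deterministically in $2^{O(1/(\epsilon\log(1/\epsilon)))}\mathrm{poly}(N)$ time.*

*Proof.* Guess the source $c$ nearest to $x^*$ and the value $R=h_c^*\in\{0,\dots,d\}$. If $R=0$, then $x^*=p_c$. Otherwise, since $h_i^*\ge R$ for all $i$, monotonicity gives $F^*\ge nR\log n$.

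Let $b_i=\|p_i-p_c\|^2$. The triangle inequality for the Hamming distance gives $b_i\le R+h_i^*\le2h_i^*$. Let row $i$ of $M$ be $(p_i-p_c)/\sqrt{b_i}$, or zero if $b_i=0$. With $u=x^*-p_c$ we have $\|u\|^2=R$ and
$$h_i^*=R+b_i-2\sqrt{b_i}\,(Mu)_i.$$

Apply Lemma 10 with $k=\lceil16/(\epsilon\log n)\rceil$. For each listed $v$, put
$$\tilde h_i=\max\big\{R,\ b_i/2,\ R+b_i-2\sqrt{b_i}\,v_i\big\},$$
and vote as in Lemma 9. Output the best vector found over all guesses.

Since $h_i^*\ge\max\{R,b_i/2\}$, taking the maximum does not increase the error. For the vector $v$ promised by Lemma 10, we therefore have
$$\sum_i\frac{(h_i^*-\tilde h_i)^2}{\tilde h_i}\le8\|v-Mu\|^2\le\frac{16nR}k\le\epsilon F^*.$$

It remains to bound the length of the list. If $n\ge\epsilon^{-1/2}$, then $k=O(1/(\epsilon\log(1/\epsilon)))$, and we use the bound $8^k$. Otherwise $(2k+1)^n=2^{O(\epsilon^{-1/2}\log(1/\epsilon))}$, which is also within the claimed bound. □

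## 6. Matching Lower Bounds

Gap-ETH [10, 11] asserts that for some $c,\gamma_0>0$, no $O(2^{cm})$ time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\gamma_0)m$ clauses can be satisfied. We use the following known result. It follows from the PCP theorem [12] and the linear size L-reductions from Max-3SAT to Max-Cut in graphs of degree at most three [13, 14].

**Lemma 11** ([12, 13, 14])**.** *There is a constant $\gamma>0$ such that, for graphs with $m$ edges and maximum degree at most 3, estimating the maximum cut within additive error $\gamma m$ is NP-hard. Under Gap-ETH it cannot be done in $2^{o(m)}$ time.*

Let $U$ be the minimum number of uncut edges. Delete the isolated vertices and attach a leaf to every vertex of degree 2. This preserves $U$ and at most doubles $m$. After halving $\gamma$, we may thus assume that the graph $(V,E)$ has only degrees 1 and 3. Write $\nu=|V|\le2m$.

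For an orientation of the edges, let $g_v$ be the in-degree minus the out-degree of $v$, and let $Q=\sum_vg_v^2$. Let $Q^*$ be the maximum of $Q$ over all orientations.

**Lemma 12.** *$Q^*=\sum_v\deg(v)^2-8U$. Hence Lemma 11 also holds for estimating $Q^*$.*

*Proof.* Call a vertex *mixed* if it has both an incoming and an outgoing edge. A mixed vertex has degree 3 and $g_v^2=1$, while every other vertex has $g_v^2=\deg(v)^2$. So it suffices to show that the minimum number of mixed vertices is $U$.

Given a cut $(V_0,V_1)$, orient the cut edges toward $V_1$ and the others arbitrarily. Every mixed vertex is the head of an edge inside $V_0$ or the tail of an edge inside $V_1$. Thus there are at most as many mixed vertices as uncut edges.

Conversely, given an orientation, let $V_1=\{v:g_v>0\}$ and $V_0=V\setminus V_1$. An edge inside $V_1$ is the only outgoing edge of its tail, which is mixed. An edge inside $V_0$ is the only incoming edge of its head, which is mixed. Thus there are at most as many uncut edges as mixed vertices. □

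Both reductions use one expansion. Suppose $t$ sources have losses $\mu(1+\zeta_i)$, where $|\zeta_i|\le1$ and $\sum_i\zeta_i=0$, and all other sources have loss 0. The series $(1+\zeta)\log(1+\zeta)=\zeta+\sum_{k\ge2}\frac{(-\zeta)^k}{k(k-1)}$ gives
$$\Big|F-t\mu\log t+\frac\mu2\sum_i\zeta_i^2\Big|\le\frac\mu2\sum_i|\zeta_i|^3. \tag{9}$$

**Theorem 5.** *Unless every NP problem can be solved in $2^{L^{o(1)}}$ time on inputs of length $L$, truth discovery has no $(1+\epsilon)$-approximation scheme with running time $2^{2^{o(1/\epsilon)}}\mathrm{poly}(N)$. This holds even for binary attributes with two claims each.*

*Proof.* Fix a constant $\mu\in\mathbb Z+\frac12$ with $\mu\ge\max\{2,54/\gamma\}$. Every attribute will have two conflicting claims, so choosing its value charges one unit of loss to one of two sources. Create a source for each vertex, and an attribute shared by the endpoints of each edge. For each vertex $v$, add $\mu-\deg(v)/2$ attributes, each shared by $v$ and a new private source.

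Every solution has $S=\nu\mu$ and $F=S\log S-\sum_ih_i\log h_i$. Moving a charge from a private source to its vertex does not increase $F$. So some optimal solution charges no private source. Such solutions correspond to orientations, and have $h_v=\mu+g_v/2$. Applying (9) with $\zeta_v=g_v/(2\mu)$, we get
$$\big|8\mu(\nu\mu\log\nu-F^*)-Q^*\big|\le\frac{27\nu}{2\mu}\le\frac{\gamma m}2.$$

Since $F^*\le\nu\mu\log\nu$, a $(1+\epsilon)$-approximation determines $Q^*$ within $\gamma m/2+8\epsilon\mu^2\nu\log\nu$. This is at most $\gamma m$ when $\epsilon=c/\log m$ for a small constant $c>0$. The assumed scheme would then solve the NP-hard problem of Lemma 12 in $2^{m^{o(1)}}$ time. □

**Theorem 6.** *Truth discovery on complete binary data is NP-hard. Under Gap-ETH it has no $(1+\epsilon)$-approximation scheme with running time $2^{o(1/(\epsilon\log(1/\epsilon)))}\mathrm{poly}(N)$.*

*Proof.* Construct a multiset $\Omega\subseteq\{\pm1\}^{V\cup E}$ of size $n=m^{O(1)}$ such that the coordinates of a uniform $\xi\in\Omega$ are unbiased and 12-wise independent. This takes polynomial time [15]. The sources are the members of $\Omega$, and the attributes are the edges.

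Fix a reference orientation. On the edge $e=(u,v)$, source $\xi$ claims
$$p_{\xi e}=\mathrm{majority}(\xi_v,-\xi_u,\xi_e)=\tfrac12(\xi_v-\xi_u+\xi_e+\xi_u\xi_v\xi_e).$$
A vector $x\in\{\pm1\}^E$ defines an orientation by reversing the edges with $x_e=-1$. Its losses are $h_\xi(x)=(m-Z)/2$, where
$$Z=\sum_ex_ep_{\xi e}=\frac12\Big(\sum_vg_v\xi_v+\sum_ex_e\xi_e+\sum_{e=(u,v)}x_e\xi_u\xi_v\xi_e\Big).$$

Since $Z$ has degree 3, its first four moments are the same as under full independence. Distinct monomials are orthogonal, so $\mathbb EZ=0$ and $\mathbb EZ^2=(Q+2m)/4$. In the expansion of $\mathbb EZ^4$, a quadruple of edges contributes nothing if one of them is vertex-disjoint from the other three. The degrees are bounded, so only $O(m^2)$ quadruples remain. Thus $\mathbb EZ^4=O(m^2)$ and $\mathbb E|Z|^3=O(m^{3/2})$.

Applying (9) with $\mu=m/2$ and $\zeta=-Z/m$, we obtain, uniformly in $x$,
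$$\frac{F(x)}n=\frac m2\log n-\frac{Q+2m}{16m}+O(m^{-1/2}).$$
Since $F^*\le\frac{nm}2\log n$, a $(1+\epsilon)$-approximation determines $Q^*$ within $8\epsilon m^2\log n+O(\sqrt m)$. For large $m$, this is at most $\gamma m$ when $\epsilon=c/(m\log m)$ for a small constant $c>0$. For this choice, $1/(\epsilon\log(1/\epsilon))=O(m)$. Both claims now follow from Lemma 12. □

**Remark 1.** *Ding and Xu [1] justified the normalization $\sum_ie^{-w_i}=1$ by information theory. Our results add a computational justification. Suppose it is replaced by $\sum_iw_i^{-b}=1$ for a fixed $b>0$. By Hölder's inequality the objective becomes $(\sum_ih_i^a)^{1/a}$, with $a=b/(b+1)$. In the instances of Theorem 5, some optimal solution again charges no private source, and for such solutions*
$$\sum_ih_i^a=\nu\mu^a-\tfrac18a(1-a)\mu^{a-2}Q+O(\nu\mu^{a-3}).$$
*For a large constant $\mu$, a constant relative error then determines $Q^*$ within $\gamma m$. So unless P = NP, none of these power normalizations admits a polynomial time approximation scheme, while the exponential one does by Theorem 3.*

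## 7. Appendix

### 7.1. Proof of Lemma 1

Let $f_i=h_i/S$, and sum only over the indices with $f_i>0$. Jensen's inequality gives
$$\sum_if_i\log\frac{q_i}{f_i}\le\log\sum_iq_i\qquad\text{and}\qquad\sum_if_i\log\frac{f_i}{q_i}\le\log\sum_i\frac{f_i^2}{q_i}=2\log\frac YS.$$
Multiplying by $S$ proves the first two inequalities. The third follows from $\log t\le t/2$.

### 7.2. Proof of Lemma 2

Let $y=\mathrm{Vote}(\mathbf 1_B)$. Fix $j$ with $m=|I_j\cap B|\ge1$. For $i\in I_j\cap B$, set
$$\beta_{ij}^B=\frac{\ell_{ij}(y)}{2c_j^B(y)}+\frac1{2m},$$
where the first term is omitted if $c_j^B(y)=0$. These numbers sum to at most 1.

For any $x$, we have $c_j^B(y)\le\alpha c_j^B(x)$. Averaging (1) over the intermediate points $p_{ij}$ with $i\in I_j\cap B$ gives
$$\ell_j(x_j,y_j)\le\frac\kappa m\big(c_j^B(x)+c_j^B(y)\big)\le\frac{2\alpha\kappa}m\,c_j^B(x).$$
One more application of (1) yields
$$\ell_{ij}(x)\le\kappa\,\ell_{ij}(y)+\frac{2\alpha\kappa^2}m\,c_j^B(x)\le4\alpha\kappa^2\beta_{ij}^B\,c_j^B(x).$$
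For $i\in B\setminus I_j$, both sides of the claimed inequality are zero.
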